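# A Load-Independent Optimality Gap for Multiserver Jobs with Known Sizes and Divisible Server Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multiserver-job model, a job holds several of the $k$ servers at once. Suppose that arrivals are Poisson with rate $\lambda$, sizes are known, preemption is free, and server needs divide $k$. Grosof, Scully, Harchol-Balter and Scheller-Wolf gave policies whose mean response time is within $O(\frac k\lambda\ln\frac1{1-\rho})$ of resource-pooled SRPT as the load $\rho$ tends to 1. They deduced heavy-traffic optimality under a condition stronger than finite variance. We ask whether the gap has to grow with load.

It does not. Our policy, PacedFilling-SRPT, is tuned to the arrival rate and job distribution. It is within $O(\frac k\lambda\ln\frac kp)$ of resource-pooled SRPT at every load, where $p$ is the smallest positive share of the load carried by one server need. It is therefore heavy-traffic optimal in this setting whenever the mean size is finite.

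For sufficiently small $p\le k^{-2}$, we construct workloads on which every policy has a gap of this order at high load. We also show that a single server need not dividing $k$ can force the gap to diverge.

## 1 Introduction

### 1.1 The multiserver-job model

A job in a computing cluster often asks for a block of servers and keeps the whole block while it runs. The multiserver-job (MSJ) model describes such a job by its *server need* $K$ and its duration $D$. Its *size* is $S=KD/k$.

The standard benchmark is SRPT-1, which merges the $k$ servers into one and always serves the job of least remaining size. No MSJ policy has lower mean response time. We measure a policy $\pi$ by its *gap*
$$\Delta^\pi=\lambda\big(E[T^\pi]-E[T^{\text{SRPT-1}}]\big),$$
which by Little's law is the mean number of extra jobs it keeps in the system.

Write $L=\ln\frac1{1-\rho}$. Grosof et al. [1] introduced ServerFilling-SRPT for power-of-two needs and DivisorFilling-SRPT for needs dividing $k$. Their main theorem gives
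$$\Delta\le(e+1)(k-1)L+O(k),$$
and they deduce heavy-traffic optimality when $E[S^2(\log S)^+]<\infty$. Their argument needs some such condition. For Pareto sizes with index between 1 and 2, the mean response time of SRPT-1 is itself $\Theta(L)$ [2].

### 1.2 The challenges of removing the dependence on load

SRPT-1 devotes all spare capacity to one large job at a time. An MSJ system cannot, for two reasons.

- One large job may occupy few servers. Giving the other servers to still larger jobs can cost $k-1$ extra jobs at each of about $L$ size scales.
- Small jobs would be cheaper companions, but they must be present at the right moment and have needs that fit. Keeping them in stock also has a cost.

This leads to our question:

> *Can an MSJ policy keep its gap bounded as $\rho\to1$, and on what must the bound depend?*

### 1.3 PacedFilling-SRPT

PacedFilling-SRPT normally fills the servers from the smallest jobs, as in [1]. It also watches for states in which a very large job may soon need service. In those states it slows the small jobs down, so that they use almost all of the capacity at a steady rate. One large job can absorb what is left.

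For known sizes and needs dividing $k$, we prove
$$\Delta=O\big(k\ln(k/p)\big)\quad\text{for all }\rho<1.$$
The job distribution enters this bound only through the smallest load share $p$. The policy uses $\lambda$ and the job distribution to set its thresholds. Its constants are large, and we make no claim about its practical performance.

### 1.4 Limits on every policy

The dependence on $p$ is real. With needs 1 and $k$ only, and with $p\le k^{-2}$ sufficiently small, every policy can be forced to have gap $\Omega(k\ln(k/p))$ at high load. This separates multiserver jobs from the M/G/$k$, where $p=1$ and our upper bound is uniform over all size distributions.

Divisibility is also needed. For each $d<k$ that does not divide $k$, some workload with needs 1 and $d$ forces an unbounded gap.

### 1.5 Proof technique: pricing inversions

An *inversion* occurs when capacity goes to a job, or is left idle, while a smaller job is present. We rewrite the work decomposition of [1, 3] as an exact price for each inversion. The identity gives both our upper bound and its matching lower bound. It also lowers the coefficient $e+1$ in the bound of [1] to 1.

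### 1.6 Comparison with other policies

| Policy | Server needs | Bound on $\Delta$ | Condition for heavy-traffic optimality |
|---|---|---|---|
| ServerFilling-SRPT, DivisorFilling-SRPT [1] | powers of two, divisors of $k$ | $(e+1)(k-1)L+O(k)$ | $E[S^2(\log S)^+]<\infty$ |
| SRPT-$k$ [4, 5] | all 1 | about $3.775(k-1)L$ | the same |
| Policies of [1] (Theorem 4.3) | as in [1] | $(k-1)(L+1)$ | the same |
| **PacedFilling-SRPT** (Theorems 4.1, 4.2) | divisors of $k$ | $O(k\ln(k/p))$ | $E[S]<\infty$ |

### 1.7 Summary of contributions and outline

- Section 3 defines PacedFilling-SRPT.
- Section 4 proves the load-independent bound, heavy-traffic optimality, and the sharper bound for the policies of [1].
- Section 5 proves the two lower bounds.

## 2 Prior work

### 2.1 Single-server-job models

SRPT is optimal on one server on every sample path [6, 7]. Its mean number in system in the M/G/1 is at least $L$ [8].

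For the M/G/$k$, heavy-traffic optimality of SRPT-$k$ was first proved in [9] under a tail condition. Scully, Grosof and Harchol-Balter [3] obtained a logarithmic gap using the WINE identity and a work decomposition law. The constant in the table is due to Scully [4]. Hong and Scully [5] extend that analysis to renewal arrivals and discuss multiserver jobs.

Glazebrook and Niño-Mora [10] proved a constant gap for finitely many classes of exponential single-server jobs. Wang and Grosof [11] give M/G/$k$ lower bounds beyond SRPT-1.

### 2.2 Multiserver-job model

The closest work is [1], which builds on the packing procedures of [12]. We use their packing lemma unchanged.

Xie, Scully, Righter and Grosof [13] prove heavy-traffic optimality in the generalized switch, which allows other server needs. They assume complete resource pooling, durations bounded away from zero and infinity, and independence between class and scaled duration. Hong and Wang [14] study regimes in which the number of servers grows. None of these papers gives a gap that stays bounded as $\rho\to1$.

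### 2.3 Safety stocks

Holding work back to prevent later idleness is a classical idea. Meyn [15] uses state-dependent safety stocks to get within a logarithmic term of optimal in several networks. Grosof and Hurtado-Lange [16] improve on SRPT-$k$ by occasionally delaying a small job to preserve parallelism. Our held jobs are a safety stock in this sense. Here the stock must have bounded mean cost for arbitrary sizes, and must contain the right server needs.

## 3 Setting

### 3.1 Multiserver-job model

There are $k\ge2$ servers. Jobs arrive in a Poisson process of rate $\lambda$ with i.i.d. pairs $(K,D)$, revealed on arrival. Here $D>0$, and $K$ and $D$ may be dependent. The load is $\rho=\lambda E[S]<1$. Except in Theorem 5.2, every need divides $k$. The *share* of need $c$ is $E[S\mathbf 1\{K=c\}]/E[S]$, and $p$ is the smallest positive share.

Policies are non-anticipating, may preempt freely, and are studied in steady state. They may share time among feasible sets of jobs. Sharing is only a convenience: replaying each slot of length $\varepsilon$ during the next slot, one set after another, delays each job by at most $2\varepsilon$.

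Let $N$ be the number of jobs present. Job $j$ has remaining size $r_j$ and service rate $x_j=-dr_j/dt$, the fraction of capacity it uses. It is *$y$-relevant* if $r_j\le y$. Let $W_y$ be the total remaining size of the $y$-relevant jobs. The *trimmed work* $Y_y^m$ is the same total with the $m$ largest terms removed.

We write $i\prec j$, and say that $i$ is *ahead of* $j$, if $r_i<r_j$, with ties broken by arrival order. Idle capacity is assigned to a dummy job of remaining size $\infty$, so that $\sum_jx_j=1$. The dummy is not counted in $N$.

With $\bar F(y)=P(S>y)$, define
$$u(y)=1-\lambda E[\min(S,y)],\qquad v(y)=1-\lambda E[S\mathbf 1\{S\le y\}].$$
Both are nonincreasing and equal $1-\rho$ at infinity. They satisfy
$$v(y)=u(y)+\lambda y\bar F(y),\qquad v(2y)\le2u(y).\tag{1}$$
The inequality holds because $S\mathbf 1\{S>2y\}\le2(S-y)^+$.

Let $\mu$ be the probability measure on $(0,\infty]$ with density $\lambda\bar F$ and mass $1-\rho$ at infinity, so that $\mu(y,\infty]=u(y)$. Each job passes once through every remaining size below its own size. Hence every stable policy satisfies
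$$E\sum_jx_jf(r_j)=\int f\,d\mu\qquad\text{for }f\ge0.\tag{2}$$
Finally, set $\ell(y)=\int_0^y\lambda\bar F(r)/v(r)\,dr$. Since $v\ge u$, we have $\ell(y)\le\ln(1/u(y))\le L$.

### 3.2 PacedFilling-SRPT

We start from a known packing fact.

**Lemma 3.1** ([12]; [1, Theorem C.1]). *Any $k$ jobs whose needs divide $k$ contain a subset of total need exactly $k$.*

The policy, abbreviated PF, labels each job *held* or *regular*. Let $H$ be the number of held jobs and $M_y$ the number of regular $y$-relevant jobs. Trimmed work counts jobs of both kinds. The basic service mode is as follows.

**Fill mode.** If there are at least $k$ regular jobs, serve a subset of the $k$ smallest that has total need $k$. Otherwise, run each regular job alone for an equal share of the time.

**Parameters.** Let $C_0$ be a sufficiently large absolute constant, and set
$$\delta=\frac p{32k},\quad\kappa=\frac\delta{100},\quad n_0=\lceil C_0\delta^{-8}\rceil,\quad n_{i+1}=\lceil e^{\sqrt{n_i}}\rceil,\quad R_i=n_i^2.$$
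If $1-\rho<\delta/8$, choose the unit of time so that $u(1)=\delta/8$. This does not change $\Delta$, and (1) gives $v(2)\le\delta/4$. Then put
$$y_i=\inf\{y:v(y)\le n_i^{-16}v(R_i)\},\qquad\inf\emptyset=\infty.$$

If $1-\rho\ge\delta/8$ or $y_0=\infty$, PF holds no jobs and always uses Fill mode. We call these the *simple cases* and exclude them from the rest of this definition.

The *levels* are the finitely many indices $i$ with $y_i<\infty$. The $y_i$ are nondecreasing. At each level, $y_i>R_i$ and $v(y_i)\le n_i^{-16}v(R_i)$. A job is *large* if its remaining size exceeds $y_0$.

**Pace.** Level $i$ is *triggered* whenever $Y_{y_i}^{4k}\le R_i$. It is *armed* at each such time and for the next $8R_i^3$ time units. The *target* is the largest $n_i$ among armed levels, or 1 if none is armed. A continuous variable $n(t)\ge1$ moves toward the target at speed $\kappa$. Note that $\kappa R_i\ge n_i$.

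**Holding.** A job of size $s\le2$ arriving at time $a$ is held if fewer than $2n(a)$ jobs are already held. It is released at the time $t$ when $\int_a^t dt'/n(t')=s$. All other jobs, including unfinished released jobs, are regular.

The system is *ready* if $n\ge n_0$, $H\ge(1-\delta)n$, and each need of positive share has at least $pn/4$ held jobs.

**Solo mode.** Serve the smallest large job at rate $\delta$, or leave that capacity idle if there is none. Serve every held job at rate $(1-\delta)/H$.

PF uses Solo mode when it is ready and $M_{y_0}<5k$. It uses Fill mode otherwise.

**Lemma 3.2.** *Under PF:*

1. *A job held at time $t$ arrived after $t-3n(t)$, and $H(t)\le4n(t)$.*
2. *Solo mode is feasible, and no held job completes before its release.*
3. *If $M_y(t)<m$, then $Y_y^m(t-z)\le z$ for every $z\ge3n(t)$.*
4. *If $M_{y_i}(t)<4k$ for a level $i$, then $n(t)\ge n_i$.*

*Proof.* (1) While a job is held, $\int dt/n\le2$, so $\ln n$ varies by at most $2\kappa$. The job has therefore been present for at most $2e^{2\kappa}n(t)<3n(t)$. Applying the admission rule to the newest held job gives $H\le2e^{2\kappa}n(t)+1\le4n(t)$.

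(2) Let $X_c$ be the total rate assigned to need $c$. Readiness and part 1 give $X_c\ge(1-\delta)p/16\ge k\delta$. Also, at least $pn/4\ge k$ held jobs have need $c$. So every job of need $c$ has rate at most $X_c/k$.

The numbers $kx_j/(cX_c)$ thus lie in $[0,1]$ and sum to the integer $k/c$. They form a convex combination of 0/1 vectors with $k/c$ ones, as in McNaughton's rule [17]. Run that combination for a fraction $X_c$ of the time. A held job is served at rate at most $1/n$, so it cannot finish early.

(3) No job present at $t-z$ is held at $t$. Of the jobs that were $y$-relevant at $t-z$, fewer than $m$ therefore remain at $t$. The others were finished using at most $z$ service.

(4) Suppose $n(t)<n_i$. Part 3 shows that level $i$ was triggered at $t-R_i$, so it has been armed ever since. As $\kappa R_i\ge n_i$, this forces $n(t)\ge n_i$, a contradiction. ∎

**Lemma 3.3.** *In all cases, PF regenerates at an empty state, with finite mean cycle length.*

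The proof is in Appendix B. From now on PF is stationary.

## 4 PacedFilling-SRPT: A Load-Independent Gap

### 4.1 Summary of results and proofs

**Theorem 4.1.** *There is an absolute constant $C$ such that, with known sizes and needs dividing $k$, for every job distribution with finite mean and every $\rho<1$,*
$$E[T^{\rm PF}]-E[T^{\text{SRPT-1}}]\le\frac{Ck}\lambda\ln\frac kp.$$

**Theorem 4.2.** *In the same setting, let OPT denote the optimal MSJ policy. Then*
$$1\le\frac{E[T^{\rm PF}]}{E[T^{\rm OPT}]}\le\frac{E[T^{\rm PF}]}{E[T^{\text{SRPT-1}}]}\le1+\frac{Ck\ln(k/p)}{\ln\frac1{1-\rho}}.$$
*For fixed $k$ and job distribution, both ratios tend to 1 as $\rho\to1$.*

**Theorem 4.3.** *Suppose a stationary policy with finite $E[N]$ serves only jobs among the $k$ smallest, and fills all servers whenever $N\ge k$. Then*
$$\Delta\le(k-1)(\ell(\infty)+1)\le(k-1)(L+1).$$
*This covers ServerFilling-SRPT and DivisorFilling-SRPT in their respective settings.*

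The proofs are in Section 4.3.

### 4.2 Proof technique

This subsection is an informal guide.

**First attempt: efficient packing alone.** The analysis in [1] uses only that any $k$ relevant jobs keep all servers on relevant work. Theorem 5.1 will show that a bound depending only on $k$ and $\rho$ must have order $kL$ as $\rho\to1$.

**Second attempt: a fixed stock.** Keeping $n$ constant makes shortages rare, but leaves a small cost at each size scale. The number of scales can grow without bound.

**Our approach.** Level $i$ holds about $n_i$ jobs and makes shortages almost exponentially rare in $n_i$. That protects every scale up to $y_{i+1}$. We then show that each level is armed rarely enough to pay for its stock. For level 0, arming soon leads to service of large jobs, and such service is scarce. For higher levels, even SRPT-1 rarely has so few relevant jobs. All these probabilities must be small relative to $v$, which can itself be arbitrarily small.

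### 4.3 Proof of main results

#### Pricing inversions

For $0<a<\infty$ and $0<y\le\infty$, define
$$g(a,y)=\int_a^\infty\frac{a\,dr}{r^2\,v(\min(r,y))}=\int_0^1\frac{dt}{v(\min(a/t,y))}.$$
This function is nondecreasing in both arguments, and
$$\frac1{v(\min(a,y))}\le g(a,y)\le\frac1{v(y)}.\tag{3}$$
For $y>a$ it equals $\int_a^y\frac{a\,dr}{r^2v(r)}+\frac a{yv(y)}$. Tonelli's theorem and (1) give
$$\int_{(a,\infty]}g(a,y)\,\mu(dy)=\int_a^\infty\frac{a\,(u(r)+\lambda r\bar F(r))}{r^2v(r)}\,dr=1,\qquad\int g(a,y)\,\mu(dy)=\ell(a)+1.\tag{4}$$
The *inversion cost* of a state is
$$I=\sum_jx_j\sum_{i\prec j}g(r_i,r_j),$$
where $j$ may be the dummy.

**Lemma 4.4** (Inversion identity). *Every stationary policy with $E[N]<\infty$ has $\Delta=E[I]$. If a policy regenerates at an empty state with finite mean cycle length, then $E[I]<\infty$ implies $E[N]<\infty$.*

This is a pairwise form of [1, Lemma 4.5]. Appendix A proves it directly.

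*Proof of Theorem 4.3.* At most $k-1$ jobs are ahead of any job with positive rate, including the dummy. By (2) and (3), $E[I]\le(k-1)\int d\mu/v=(k-1)(\ell(\infty)+1)$. ∎

Until the final step, we assume that we are not in a simple case.

#### States with little trimmed work

Let $A(s,t]$ be the total size arriving in $(s,t]$.

**Lemma 4.5.** *Let $z\ge n_0$ and $b\ge0$. Let $Y$ be a stationary, adapted, right-continuous process, and let $Q$ be a stationary random measure with mean $q$ per unit time. Suppose that whenever $Y(s)\le b$,*
$$Q(s,t]\ge t-s-A(s,t]-z\qquad\text{for all }t\in[s,s+z^3].$$
*Then $P(Y(s)\le b\text{ for some }s\in[0,z^3])\le10z^2q$.*

*Proof.* Let $\theta=1/(2z)$ and
$$\psi=\theta-\lambda E[1-e^{-\theta S}]=\theta\int(1-e^{-\theta y})\,\mu(dy)\ge\theta(1-e^{-\theta})u(1)\ge\frac\delta{64z^2}.$$
Let $\sigma$ be the first time that $t-A(0,t]$ reaches $2z$. Stopping the martingale $e^{\theta(t-A(0,t])-\psi t}$ gives $E[e^{-\psi\sigma}]=e^{-1}$. Hence
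$$P(\sigma\le z^3)\ge P(\sigma\le2/\psi)\ge e^{-1}-e^{-2}>1/5.$$
Apply this at the first time $\tau\ge0$ with $Y(\tau)\le b$. Given $\tau\le z^3$, we have $Q(0,2z^3]\ge z$ with probability at least $1/5$. Thus $zP(\tau\le z^3)/5\le2z^3q$. ∎

**Lemma 4.6.** *In any M/G/1 queue under SRPT with load $\rho<1$, for $a\ge0$ and integers $m\ge0$,*
$$P(N\le m,\ W_a=0)\le(1-\rho)\sum_{j=0}^m\frac1{j!}\Big(\ln\frac{u(a)}{1-\rho}\Big)^j.$$

The proof is in Appendix C.

**Lemma 4.7.** *For $1\le a\le y<\infty$ and $z\ge n_0$,*
$$P\big(Y_y^{5k}(s)\le z\text{ for some }s\in[0,z^3]\big)\le10(z+5ka)^2\min\big\{v(a),\ 32^k\sqrt{v(a)v(y)}\big\}.$$

*Proof.* Feed a pooled SRPT queue with the arrivals of size at most $y$. Let $Z^m$ be its work after removing the $m$ largest jobs.

We first show $Z^m\le Y_y^m$ by the classical dominance argument [7]. Under any schedule of these arrivals, an arrival of size $s$ changes the trimmed totals by the monotone rule $Z^m\mapsto\min(Z^m+s,Z^{m-1})$, where $Z^{-1}=\infty$. Between arrivals each total falls at rate at most 1, and under SRPT it falls at rate 1 while positive. So SRPT minimizes them all. Under PF these jobs are all $y$-relevant, which proves the comparison.

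In the pooled queue, let $Z$ be the total work minus the sum of $(r_j-a)^+$ over the $5k$ largest jobs. Then $Z\le Y_y^{5k}+5ka$. An arrival raises $Z$ by at most its size. Moreover, $Z$ falls at rate 1 except on the event $\{N\le5k,\ W_a=0\}$, where it is constant.

Let $Q$ measure time spent in that event. Lemma 4.5 applies with both parameters equal to $z+5ka$, so it remains to bound the event's probability $q$.

This queue has spare capacity $v(y)$, and
$$P(W_a=0)=1-\lambda E[\min(S,a)\mathbf 1\{S\le y\}]\le v(a).$$
Thus $q\le v(a)$. With $\Lambda=\ln(v(a)/v(y))$, Lemma 4.6 also gives
$$q\le v(y)\sum_{j\le5k}\frac{\Lambda^j}{j!}\le v(y)\,2^{5k}e^{\Lambda/2}=32^k\sqrt{v(a)v(y)}.\qquad∎$$

#### Shortages and arming are rare

Put $\eta_i=\exp(-n_i^{2/3})$ and
$$B_i(y)=\{n\ge n_i,\ \text{not ready},\ M_y<5k\}.$$

**Lemma 4.8.** *For $1\le a\le y<\infty$, we have $P(B_i(y))\le\eta_i\,a^2v(a)$.*

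*Proof.* Fix a time $t$ and an integer $m\ge n_i$. Let $J$ contain each job of size $s\le2$ that arrived less than $(1-\delta/10)ms$ before $t$. Let $\mathcal D_m$ be the event that at least one of the following occurs:

- $|J|<(1-0.9\delta)m$.
- Some need of positive share has fewer than $0.4pm$ jobs in $J$.
- When some job of $J$ arrives, at least $1.9m$ earlier jobs of size at most 2 have arrived within $1.1m$ times their own size.

The count $|J|$ is Poisson with mean in $[(1-0.35\delta)m,m]$. The count for each need is Poisson with mean at least $(\rho p-\delta/4)(1-\delta/10)m\ge0.8pm$. The count seen by an arrival in the third item is Poisson with mean at most $1.1m$. Chernoff bounds, with Mecke's formula for the third item, give
$$P(\mathcal D_m)\le e^{-\delta^2m/8}+ke^{-pm/10}+me^{-m/5}\le e^{-m^{3/4}}.$$
The last step uses $\delta^2m\ge C_0^{1/4}m^{3/4}$.

Suppose $n(t)\in[m,m+1)$. Then $|n-m|\le\delta m/10$ throughout $[t-6m,t]$. By Lemma 3.2(1), every job held when a member of $J$ arrives is counted in the third item. So outside $\mathcal D_m$, every member of $J$ was admitted and is still held at $t$. The system is then ready.

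By Lemma 3.2(3), the event $B_i(y)\cap\{n(t)\in[m,m+1)\}$ therefore implies both $\mathcal D_m$ and $Y_y^{5k}(t-6m)\le6m$. These two events are independent, since $\mathcal D_m$ involves only arrivals after $t-6m$. Lemma 4.7 yields
$$P(B_i(y))\le\sum_{m\ge n_i}10(6m+5ka)^2v(a)\,e^{-m^{3/4}}\le\eta_ia^2v(a).\qquad∎$$

Let $\mathcal E_i$ be the event that level $i$ was triggered during the last $9R_i^3$ time units.

**Lemma 4.9.** *We have $n\le1+\sum_in_i\mathbf 1_{\mathcal E_i}$, and $P(\mathcal E_i)\le v(R_i)/R_i$ for every level $i$.*

*Proof.* The variable $n$ falls at speed $\kappa$ whenever it exceeds its target. So
$$n(t)\le\sup_{s\le t}\big(\text{target}(s)-\kappa(t-s)\big).$$
A term with target $n_i$ is positive only if $t-s\le R_i$, in which case $\mathcal E_i$ holds. This proves the first claim.

For the second, take $z=2R_i$ and cover the period defining $\mathcal E_i$ by two intervals of length $z^3$.

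*Levels $i\ge1$.* Since $Y^{5k}_{y_i}\le Y^{4k}_{y_i}$, Lemma 4.7 with $a=R_i$ gives
$$P(\mathcal E_i)\le20(7kR_i)^2\,32^k\,n_i^{-8}v(R_i)\le n_i^{-2}v(R_i).$$
Here we used $n_1^2\ge980k^232^k$, which follows from $\sqrt{n_0}\ge(32k)^4$.

*Level 0.* Write $Y=Y_{y_0}^{4k}$. When $M_{y_0}\ge5k$, all servers are busy and at least $4k$ relevant jobs lie behind all served jobs. So $Y$ falls at rate 1. It rises only at arrivals, and by at most $y_0$ when a job's remaining size reaches $y_0$.

Let $Q$ be the sum of the time in Solo mode, the time in $B_0(y_0)$, and $y_0$ times the number of jobs reaching $y_0$.

If $Y(s)\le R_0$, then $n\ge n_0$ on $[s+R_0,s+z^3]$. On that interval, all time with $M_{y_0}<5k$ is counted in $Q$. Hence for $t\in[s,s+z^3]$,
$$0\le Y(t)\le2R_0+A(s,t]-(t-s)+Q(s,t].$$
By (2), Solo mode has probability at most $u(y_0)/\delta$. Lemma 4.8 and (1) then give
$$q\le\frac{u(y_0)}\delta+\lambda y_0\bar F(y_0)+\eta_0R_0^2v(R_0)\le\Big(\frac{n_0^{-16}}\delta+\eta_0n_0^4\Big)v(R_0).$$
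Lemma 4.5 gives $P(\mathcal E_0)\le80n_0^4q\le n_0^{-2}v(R_0)$. ∎

#### Bounding the inversion cost

Split $I=I_{\rm held}+I_{\rm large}+I_{\rm rest}$ according to whether the job ahead is held, large, or neither.

**Theorem 4.10** (Bound on held jobs). $E[I_{\rm held}]\le4(\ell(2)+1)+1$.

*Proof.* We have $I_{\rm held}\le4n\sum_jx_jg(2,r_j)$. For $R\ge2$, splitting the integral defining $g$ at $R$ gives
$$g(2,y)\le\frac1{v(R)}+\frac2R\,g(R,y)\mathbf 1\{y>R\}.$$
By (2), (4) and Lemma 4.9,
$$E\Big[\mathbf 1_{\mathcal E_i}\sum_jx_jg(2,r_j)\Big]\le\frac{P(\mathcal E_i)}{v(R_i)}+\frac2{R_i}\le\frac3{n_i^2}.$$
The bound on $n$ in Lemma 4.9 now gives $E[I_{\rm held}]\le4(\ell(2)+1)+\sum_i12/n_i$. The last sum is at most 1. ∎

**Theorem 4.11** (Bound on large jobs). $E[I_{\rm large}]\le1$.

*Proof.* In Solo mode, no large job is ahead of a job with positive rate. In Fill mode, fewer than $k$ are. Let $\nu\le\mu$ be the part of the service measure (2) contributed by Fill mode. By (3),
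$$E[I_{\rm large}]\le k\int_{(y_0,\infty]}\frac{\nu(dy)}{v(y)}.\tag{5}$$
Fix a level $i$. We bound both the tail and the density of $\nu$ beyond $y_i$.

*Tail.* Let $y\ge y_i$. If Fill mode gives positive rate to a remaining size above $y$, then $M_y<k$. The system is therefore not ready, and $n\ge n_i$ by Lemma 3.2(4). Thus
$$\nu(y,\infty]\le P(B_i(y)).\tag{6}$$

*Density.* For almost every $y>y_i$, the density $\nu'(y)$ is the rate at which jobs reach remaining size $y$ in Fill mode. We claim that
$$\nu'(y)\le3kP(B_i(y)).\tag{7}$$

Call a time a *stall* if the system is not ready and $M_{y_0}<2k$. Suppose a job reaches $y$ in Fill mode at time $t$, so that $M_y(t-)<k$. Choose $s<t$ so that $[s,t]$ contains exactly one unit of stall time. This is possible because empty periods are stalls.

For $t'\in[s,t)$, let $\sigma(t')\le1$ be the stall time since $s$. Let $G(t')$ count the regular jobs with remaining size in $[y_0-\sigma(t'),y_0]$. Then $\min(G,k)$ never decreases:

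- During a stall, the lower endpoint falls at least as fast as any remaining size.
- Solo mode serves no regular $y_0$-relevant job.
- At all other times $M_{y_0}\ge2k$, and Fill mode does not serve the $k$ largest of these jobs.

Each job reaching $y_0$ increases $G$, and $G(t-)<k$. So fewer than $k$ jobs reach $y_0$ during $(s,t)$.

Any job whose remaining size lies in $(y_0,y]$ during $[s,t)$ either reaches $y_0$ before $t$ or is counted in $M_y(t-)$. There are thus fewer than $2k$ such jobs. This has two consequences. First, at most $3k$ jobs reach $y$ in $(s,t]$, allowing $k$ at time $t$ itself. Second, $M_y<4k$ at every stall in $[s,t)$, so $B_i(y)$ holds there by Lemma 3.2(4).

Charge the crossing at $t$ to this unit of stall time. By the first consequence, no time is charged more than $3k$ times. Taking long-run averages proves (7).

*Summation.* Consider the range $(y_i,y_{i+1})$, including the point $\infty$ if $i$ is the last level.

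On the part below $R_{i+1}$, use (7) and Lemma 4.8 with $a=y$. This part contributes at most $k\eta_iR_{i+1}^3$ to the integral in (5).

On the other part, $v\ge n_{i+1}^{-16}v(R_{i+1})$. By (6) and Lemma 4.8 with $a=R_{i+1}$, its $\nu$-mass is at most $\eta_iR_{i+1}^2v(R_{i+1})$.

The measure $\nu$ has no finite atoms, so
$$E[I_{\rm large}]\le k\sum_i\eta_i\big(kn_{i+1}^6+n_{i+1}^{20}\big)\le1.$$
The last step uses $k\le n_0$, $n_{i+1}\le2e^{\sqrt{n_i}}$ and $\eta_i=e^{-n_i^{2/3}}$. ∎

#### Completing the proofs

*Proof of Theorem 4.1.* Whenever $1-\rho<\delta/8$, even if $y_0=\infty$, we have
$$\ell(y_0)\le\ln\frac8\delta+\int_1^{R_0}\frac{dy}y+\int_0^{v(R_0)}\frac{dw}{\max(w,n_0^{-16}v(R_0))}=\ln\frac8\delta+18\ln n_0+1.\tag{8}$$
The three terms cover $(0,1)$, $(1,R_0)$ and $(R_0,y_0)$. The second uses (1). The third substitutes $w=u(y)$ and uses $v\ge u$ and the definition of $y_0$. The right side is $O(\ln(k/p))$.

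In the simple cases, the proof of Theorem 4.3 gives $E[I]\le(k-1)(\ell(\infty)+1)$. Here $\ell(\infty)$ is bounded either by $L\le\ln(8/\delta)$ or by (8).

Otherwise, fewer than $5k$ regular $y_0$-relevant jobs are ahead of any job with positive rate. By monotonicity of $g$, (2) and (4), $E[I_{\rm rest}]\le5k(\ell(y_0)+1)$. Adding Theorems 4.10 and 4.11,
$$E[I]\le(5k+4)(\ell(y_0)+1)+2=O(k\ln(k/p)).$$
In every case, Lemmas 3.3 and 4.4 give $\Delta=E[I]$. ∎

*Proof of Theorem 4.2.* Lemma 4.6 with $a=0$ says that $N^{\text{SRPT-1}}$ stochastically dominates a Poisson variable of mean $L$. This recovers the bound $\lambda E[T^{\text{SRPT-1}}]\ge L$ of [8]. Combine it with Theorem 4.1 and $E[T^{\rm OPT}]\ge E[T^{\text{SRPT-1}}]$. ∎

## 5 Lower Bounds for Every Policy

Both bounds are immediate when $E[N]=\infty$, so we assume $E[N]<\infty$. We write $E[X;\mathcal A]$ for $E[X\mathbf 1_{\mathcal A}]$.

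### 5.1 A rare server need

**Theorem 5.1.** *Let $k\ge2$ and $m\ge1$ be integers, and let $0<p\le10^{-6}200^{-m}/k$. There is a job distribution with bounded sizes, needs 1 and $k$, and smallest share $p$, such that every policy has*
$$\Delta\ge(k-1)m/5\qquad\text{for all }\rho\in[1-p^2,1).$$

If $p\le k^{-2}$, then $1/(kp)\ge(k/p)^{1/3}$. Once $p$ is also below an absolute constant, we may take $m=\Omega(\ln(k/p))$. So Theorem 4.1 is tight up to a constant factor in this range. Taking $\rho=1-p^2$ shows that the order $kL$ is best possible as $\rho\to1$ among bounds that depend only on $k$ and $\rho$.

The idea is that a large one-server job can run only beside other one-server jobs. Small ones arrive too rarely to be on hand when they are wanted.

*Proof.* Type $i$ has size $s_i=100^i$, for $0\le i\le m+1$. Type 0 has need $k$ and share $1-p$. All other types have need 1. Type $i$ has share $p2^{-i}$ for $1\le i\le m$, and type $m+1$ has share $p2^{-m}$.

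We may assume $\Delta\le km$. Set $\bar w=km100^m$, so that $p\bar w\le10^{-6}$.

Fix $1\le i\le m$ and write $v_i=v(s_{i-1})=1-\rho+\rho p2^{1-i}$. Since $v_i\le2.1p2^{-i}$, type $i$ has load at least $0.47v_i$. Let $W$ be the work of types below $i$, and let $B$ be their total service rate. Then $E[1-B]=v_i$.

Call a job *long* if its remaining size exceeds $s_{i-1}$. Jobs of type at least $i$ receive at most $0.01v_i$ service per unit time while they are not long.

*Step 1: long jobs are served mostly when $W\le\bar w$.* For $a\le s_{i-1}<y$, we have $g(a,y)\ge a/(s_{i-1}v_i)$. If $x_{\rm long}$ is the total rate of the long jobs, it follows that $I\ge x_{\rm long}W/(s_{i-1}v_i)$. Lemma 4.4 gives
$$E[x_{\rm long};W>\bar w]\le\Delta s_{i-1}v_i/\bar w\le0.01v_i.$$

*Step 2: small companions are then scarce.* Let $X\le W$ be the work of types $1,\dots,i-1$, and let $x$ be their service rate. Put $\theta=1/(400\bar w)$ and
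$$\psi=\theta-\lambda E[1-e^{-\theta S};S\le s_{i-1}].$$
Type 0 arrives at rate at least $1/2$, so $\psi\ge\frac12(\theta-1+e^{-\theta})\ge\theta^2/6$.

The bounded process $e^{-\theta W}$ has zero mean drift, so
$$\psi E[e^{-\theta W}]=\theta E[(1-B)e^{-\theta W}]\le\theta v_i.$$
Next consider the bounded process $f=\min(X,\bar w)e^{-\theta W}$. Its drift from service is at most $\theta f-x\mathbf 1\{X\le\bar w\}e^{-\theta W}$. Its drift from arrivals is at most $-(\theta-\psi)f+pe^{-\theta W}$. Therefore
$$E[x;W\le\bar w]\le e^{\theta\bar w}(\psi\bar w+p)E[e^{-\theta W}]\le e^{\theta\bar w}\Big(\theta\bar w+\frac{6p}\theta\Big)v_i\le0.01v_i.$$

*Step 3: count inversions.* Since $I$ is linear in the rates, we may treat time sharing as a random choice of the served set. Let $\alpha$ count the long type-$i$ jobs in service. Let $\beta$ count the one-server jobs in service that are not long. The bounds above give
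$$E[\alpha;W\le\bar w]\ge0.45kv_i,\qquad E[\beta;W\le\bar w]\le0.02kv_i.$$

If $\alpha\ge1$, no type-0 job is running, so $k-\beta$ servers are idle or hold long jobs. The number of pairs of these servers that include a long type-$i$ job is at least
$$\alpha(k-1-\beta)/2\ge(k-1)(\alpha-\beta)/2.$$
The inequality holds because $\beta\ge1$ forces $\alpha\le k-1$. The right side is also a valid lower bound when $\alpha=0$.

By (3), each such pair contributes at least $1/(kv_i)$ to $I$. Their mean contribution is thus at least $0.43(k-1)/2>(k-1)/5$. The lowest type in each counted pair is $i$, so different values of $i$ count different pairs. Summing over $i$ completes the proof. ∎

### 5.2 A server need that does not divide $k$

**Theorem 5.2.** *Let $d<k$ not divide $k$. Give half the load to jobs of need 1 and size 1, and half to jobs of need $d$ and size 2. Every $\rho<1$ lies inside the capacity region, but every policy has*
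$$\Delta\ge\frac1{4k}\ln\frac1{4k(1-\rho)}-1.$$

*Proof.* Running $\lfloor k/d\rfloor$ jobs of need $d$ leaves fewer than $k/2$ servers, which one-server jobs can fill. Mixing this set with $k$ one-server jobs gives each type half the capacity. This proves the first claim.

Let $X$ be the work of the one-server jobs, and let $z=2E[X]$. With probability at least $\frac12e^{-kz}$, we have $X(0)\le z$ and no one-server job arrives in $[0,2kz]$.

At all times, some server is idle or runs a one-server job. On the above event, the interval therefore contains at least $2z-z=z$ idle capacity. Hence $2kz(1-\rho)\ge\frac z2e^{-kz}$, which gives
$$E[X]\ge\frac1{2k}\ln\frac1{4k(1-\rho)}.$$

By WINE and work decomposition [1, Lemmas 4.3 and 4.4, Appendix A], every policy satisfies
$$E[N]=\int_0^\infty\frac{E[W_r]}{r^2}\,dr,\qquad E[W_r]\ge E[W_r^{\text{SRPT-1}}]=\frac{\lambda E[\min(S,r)^2]}{2v(r)}.$$
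For $r\in[1,2)$, we have $W_r\ge X$ and $E[W_r^{\text{SRPT-1}}]\le2$. Thus $\Delta\ge(E[X]-2)/2$. ∎

## 6 Conclusion

With known sizes and needs dividing $k$, PacedFilling-SRPT keeps $O(k\ln(k/p))$ more jobs on average than resource-pooled SRPT, whatever the load. Heavy-traffic optimality then requires only a finite mean size. The bound has the best possible order for sufficiently small $p\le k^{-2}$, and it cannot be extended to arbitrary server needs.

We have not determined the exact order for larger $p$, or whether ServerFilling-SRPT itself has a bounded gap for each fixed job distribution. We have also not treated multiserver jobs of unknown size.

## References

1. I. Grosof, Z. Scully, M. Harchol-Balter, A. Scheller-Wolf. Optimal scheduling in the multiserver-job model under heavy traffic. *POMACS* 6(3), Article 51, 2022.
2. M. Lin, A. Wierman, B. Zwart. Heavy-traffic analysis of mean response time under shortest remaining processing time. *Performance Evaluation* 68, 2011.
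3. Z. Scully, I. Grosof, M. Harchol-Balter. The Gittins policy is nearly optimal in the M/G/k under extremely general conditions. *POMACS* 4(3), Article 43, 2020.
4. Z. Scully. *A New Toolbox for Scheduling Theory.* PhD thesis, Carnegie Mellon University, 2022.
5. Y. Hong, Z. Scully. Performance of the Gittins policy in the G/G/1 and G/G/k, with and without setup times. arXiv:2304.13231.
6. L. Schrage. A proof of the optimality of the shortest remaining processing time discipline. *Operations Research* 16, 1968.
7. D. R. Smith. A new proof of the optimality of the shortest remaining processing time discipline. *Operations Research* 26, 1978.
8. A. Wierman, M. Harchol-Balter, T. Osogami. Nearly insensitive bounds on SMART scheduling. *SIGMETRICS*, 2005.
9. I. Grosof, Z. Scully, M. Harchol-Balter. SRPT for multiserver systems. *Performance Evaluation* 127–128, 2018.
10. K. D. Glazebrook, J. Niño-Mora. Parallel scheduling of multiclass M/M/m queues: approximate and heavy-traffic optimization of achievable performance. *Operations Research* 49, 2001.
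11. Z. Wang, I. Grosof. Novel lower bounds on M/G/k scheduling. arXiv:2502.08804.
12. I. Grosof, M. Harchol-Balter, A. Scheller-Wolf. WCFS: a new framework for analyzing multiserver systems. *Queueing Systems*, 2022.
13. R. Xie, Z. Scully, R. Righter, I. Grosof. Optimal scheduling in generalized switch in heavy traffic. arXiv:2609.17735.
14. Y. Hong, W. Wang. Sharp waiting-time bounds for multiserver jobs. arXiv:2109.05343.
15. S. P. Meyn. Dynamic safety-stocks for asymptotic optimality in stochastic networks. *Queueing Systems* 50, 2005.
16. I. Grosof, D. Hurtado-Lange. Outperforming multiserver SRPT at all loads. arXiv:2510.25963.
17. R. McNaughton. Scheduling with deadlines and loss functions. *Management Science* 6, 1959.

## Appendix A. Proof of Lemma 4.4 (Inversion identity)

We integrate the quadratic test function of [1, 3] over all thresholds. Sums in this appendix exclude the dummy. Define
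$$h(y)=\int_y^\infty\frac{dr}{r^2v(r)},\qquad G=\sum_ir_ih(r_i),$$
$$V=\frac12\int_0^\infty\frac{W_r^2}{r^2v(r)}\,dr=\frac12\sum_{i,j}r_ir_jh(\max(r_i,r_j)).$$
Since $yh(y)\le1/(1-\rho)$, the process $V$ is continuous between arrivals. Also $0\le G,I\le N/(1-\rho)$.

Let $c_0=\frac\lambda2E[S^2h(S)]<\infty$. Using $\int_0^\infty W_r/r^2\,dr=N$, the drift of $V$ from arrivals is
$$c_0+\int_0^\infty\frac{(1-v(r))W_r}{r^2v(r)}\,dr=c_0+G-N.$$

At almost every time, jobs with equal remaining sizes have equal rates, so ties may be broken by $\prec$. The drift from service is then
$$-\sum_jx_j\Big[\sum_ir_ih(\max(r_i,r_j))-\frac1{2v(r_j)}-\sum_{i\prec j}\frac{r_i}{r_jv(r_j)}\Big].$$
For $a\le y$, we have $g(a,y)=a(h(a)-h(y))+a/(yv(y))$. The dummy contributes $(1-\sum_jx_j)G$ to $I$. So the service drift equals $-G+I+\sum_jx_j/(2v(r_j))$, and the total drift is
$$c_0-N+I+\sum_j\frac{x_j}{2v(r_j)}.\tag{9}$$

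If $E[N]<\infty$, the stationary process $V$ has integrable increments, which therefore have mean zero. By (2),
$$E[N]=c_0+\ell(\infty)/2+E[I].$$
The same calculation applies to SRPT-1, where $I=0$. Subtracting gives $\Delta=E[I]$.

For a regenerative policy, including SRPT-1, start at the empty regeneration state. Every term in (9) is integrable over a finite horizon, and $V(t)\ge0=V(0)$. Taking long-run averages gives $E[N]\le c_0+\ell(\infty)/2+E[I]$. This proves the second claim. ∎

## Appendix B. Proof of Lemma 3.3 (Stability)

Let $n_*$ be the largest $n_i$ among the levels. The policy regenerates when the system is empty and $n=n_*$, because every level is then triggered. Start in that state. The expected time in $[0,t]$ during which some capacity is idle is at least $(1-\rho)t$.

Capacity is idle in only two situations.

- Solo mode has no large job. The total work is then at most $5ky_0+8n_*$.
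- Fill mode has fewer than $k$ regular jobs. Each then has rate at least $1/k^2$.

The expected time in the second situation with some regular remaining size above $z$ is at most $k^2\lambda tE[(S-z)^+]$. For large $z$, this is at most $(1-\rho)t/2$. So the total work is below a fixed constant for an expected fraction at least $(1-\rho)/2$ of the time.

From any such state, an arrival-free period of fixed length leads to regeneration. First all held jobs are released. Then Fill mode drains the work at rate at least $1/k$. Finally $n$ rises to $n_*$.

The regeneration state therefore occupies a positive long-run fraction of the time. Each visit has mean length $1/\lambda$, so the mean cycle length is finite. In the simple cases, the same argument applies without held jobs, Solo mode or $n$. ∎

## Appendix C. Proof of Lemma 4.6 (Few jobs under pooled SRPT)

Let $q_m(a)=P(N\le m,\ W_a=0)$, so that $q_0=1-\rho$. Let $U_r$ count the jobs with remaining size above $r$.

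The count $U_r$ steps up when a job of size above $r$ arrives. It steps down when the served job reaches $r$, and at that moment no other job is $r$-relevant. By level crossing and the Poisson arrivals, downward steps landing in $\{0,\dots,m\}$ occur at rate $\lambda\bar F(r)P(U_r\le m)$.

Service has unit rate, so this rate is also the density at $r$ of the served job's remaining size on the event $\{1\le N\le m+1\}$. Hence
$$q_{m+1}(a)=1-\rho+\int_a^\infty\lambda\bar F(r)P(U_r\le m)\,dr.\tag{10}$$

Now balance the process $W_r\mathbf 1\{U_r\le m\}$, writing $P_m=P(U_r\le m)$.

- Arrivals of size at most $r$ raise it at mean rate $(1-v(r))P_m$.
- The downward steps above raise it at mean rate $\lambda r\bar F(r)P_m$.
- Service lowers it at mean rate $P_m-q_m(r)$.
- All its other changes are downward jumps.

By (1), $P_m-q_m(r)\le(1-u(r))P_m$. That is, $P_m\le q_m(r)/u(r)$.

Let $\Lambda(r)=\ln(u(r)/(1-\rho))$, so that $-\Lambda'=\lambda\bar F/u$ almost everywhere and $\Lambda(\infty)=0$. Then (10) gives
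$$q_{m+1}(a)\le1-\rho+\int_a^\infty q_m(r)\,(-\Lambda'(r))\,dr.$$
Induction on $m$ yields $q_m(a)\le(1-\rho)\sum_{j\le m}\Lambda(a)^j/j!$. ∎
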